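# Variable Selection for Additive Models with Missing Response at Random: A Sharp Overlap Threshold without Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much overlap an additive model needs when the response is missing at random. The response probability may be any function of the $p$ covariates and may vanish on most of their range. Let $\delta_k$ be the smallest response probability given at most $k$ covariates. For weakly dependent covariates with conditional densities bounded above and below, the complete cases control every additive function, with a constant free of $p$, once $k!\,\delta_k\ge (C/\delta_0^2)^k$ for a single $k$. The factorial is sharp: for a positive nonincreasing sequence $(a_k)$, the bounds $\delta_k\ge ca_k$ give such a guarantee for every $c>0$ if and only if $\limsup_k(k!\,a_k)^{1/k}=\infty$. Consider sparse Sobolev components and Gaussian errors, under growth and signal conditions. Above the threshold we obtain the complete-data rate, consistent selection and an imputed mean within $O_p(n^{-1/2})$ of the complete-data mean. Below it, all three fail for some mechanism. For independent covariates we also treat interactions of any fixed order, where $\delta_k\ge\delta$ suffices for a $k$ depending only on $\delta$ and the order.

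**Keywords:** Additive model, missing data, positivity, marginal overlap, variable selection, anti-concentration.

## 1 Introduction

Consider independent observations from the model

$$Y_i=m(\boldsymbol X_i)+\varepsilon_i,\qquad m(\boldsymbol x)=\mu+\sum_{l=1}^p m_l(x_l),\qquad i=1,\dots,n, \tag{1}$$

where $\boldsymbol X\in[0,1]^p$ and $\mathbb E\,m_l(X_l)=0$. The covariates are always recorded, and the response is recorded when $r=1$. We assume

$$\mathbb P(r=1\mid \boldsymbol X,Y)=\pi(\boldsymbol X), \tag{2}$$

where $\pi$ is an unknown measurable function with values in $[0,1]$.

Wu, Zhang and Li [1] studied variable selection in this model for fixed $p$ and logistic $\pi$. In that setting positivity, $\inf\pi>0$, is automatic. It becomes very restrictive as $p$ grows (D'Amour et al. [2]), and for logistic $\pi$ the infimum can be exponentially small in $p$. To avoid the curse of dimensionality, the imputation in [1] conditions on one covariate at a time. This suggests asking whether an additive model needs only low-dimensional response probabilities to be positive.

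The question comes down to the inequality

$$\mathbb E[\pi f^2]\ \ge\ c\Big\{(\mathbb Ef)^2+\sum_{l=1}^p\operatorname{Var}f_l(X_l)\Big\}\quad\text{for all } f=b+\sum_{l=1}^p f_l(X_l)\text{ with } f_l(X_l)\in L^2, \tag{3}$$

with $c$ free of $p$. The complete cases measure the left side, while estimation and selection concern the right side.

Inequalities of this type underlie the theory of additive models [3, 4]. Stone [5] obtained one from two-sided bounds on the joint density. Ferrere, Gamboa and Loubes [6] gave dimension-free constants when those bounds are uniform in $p$, and Guo and Zhang [7] treated Gaussian copulas. Dong and Ma [8] proved extrapolation under marginal overlap, assuming a Gaussian law or an eigenvalue bound for the observed covariates. These results constrain the law of the complete cases, which an arbitrary $\pi$ can destroy. Kalavasis, Zadik and Zampetakis [9] allow arbitrary selection, but for polynomials under log-concave laws, or for polynomials with small influences on the Boolean cube.

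In this paper we derive (3) from the response probabilities given a bounded number of covariates. We assume bounded conditional densities and weak dependence, and nothing about the form of $\pi$. We then identify the exact decay that these probabilities may have, and show that the same threshold governs estimation and selection for sparse Sobolev components. For independent covariates we prove a qualitative version for interactions of every order.

Section 2 states the results, Section 3 gives examples and Section 4 discusses limitations. The conditions and proofs are in the Appendix.

## 2 Methodology and Asymptotic Properties

### 2.1 Marginal Overlap

For $k\ge0$ define

$$\delta_k=\min_{|S|\le k}\ \operatorname{ess\,inf}\ \mathbb P(r=1\mid \boldsymbol X_S).$$

Thus $\delta_0$ is the response rate, and positivity means $\delta_p>0$. For fixed $k$, $\delta_k$ involves only $k$-dimensional regressions of fully observed variables.

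Conditions (A1) and (A2) in the Appendix say that the density of each covariate given the others lies in $[1/B,B]$ and that the dependence is weak. The joint density may be exponentially large or small in $p$.

**Theorem 1.** Suppose that (A1) and (A2) hold and $\delta_0>0$. There is a constant $C_0\ge1$, depending only on $B$, with the following property. If

$$k!\,\delta_k\ \ge\ (C_0/\delta_0^2)^k\quad\text{for some }k\ge1, \tag{4}$$

then (3) holds with $c=C_0^{-k}\delta_k^2\ge (k!)^{-2}$.

**Remark 1.** Suppose $\delta_k\ge\alpha\rho^k$, so that each further covariate may cost a constant factor. Then (4) holds once $k\ge eC_0/(\alpha^3\rho)$. Nothing is required of higher orders, and $\delta_p$ may be zero.

Call a sequence $1\ge a_0\ge a_1\ge\cdots$ of positive numbers a *profile*. The next theorem shows that the factorial in (4) is the true threshold.

**Theorem 2.** Let $(a_k)$ be a profile.

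(i) Suppose $\limsup_k(k!\,a_k)^{1/k}=\infty$. For every $c_0>0$ there is $c>0$, depending only on the profile, $c_0$ and $B$, such that (3) holds whenever (A1) and (A2) hold and $\delta_k\ge c_0a_k$ for all $k$.

(ii) Suppose $\limsup_k(k!\,a_k)^{1/k}<\infty$. There is $c_0>0$ such that, for all large $p$ and every design satisfying (A1), some $\pi$ has $\delta_k\ge c_0a_k$ for all $k$, while some additive $f$ has

$$\sum_l\operatorname{Var}f_l(X_l)\ge1\qquad\text{and}\qquad\mathbb E[\pi f^2]\le p^{-p/10}.$$

Thus the worst-case constant in (3) is either bounded below or superexponentially small, and the threshold is the same for all designs in the class.

A function has *order at most $d$* if it is a sum of square-integrable functions of at most $d$ covariates each.

**Theorem 3.** For every $d\ge1$ and $\delta\in(0,1)$ there are $k$ and $c>0$, depending only on $d$ and $\delta$, with the following property. If the covariates are independent, with arbitrary marginal laws, and $\delta_k\ge\delta$, then $\mathbb E[\pi f^2]\ge c\,\mathbb Ef^2$ for every $f$ of order at most $d$.

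Unlike the discrete result in [9], this places no condition on the influences of $f$. Example 4 shows that the geometric decay in Remark 1 is not enough when $d\ge3$.

### 2.2 Estimation and Variable Selection

Let the components have Sobolev smoothness $\nu$. Let $S_0$ index the nonzero ones, with $|S_0|\le s$ and $s\ge1$. We compare components up to additive constants, using $|g|_*^2=\int_0^1(g-\int_0^1g)^2$. Put

$$J=\lceil n^{1/(2\nu+1)}\rceil,\qquad \rho_n^2=(J+\log p)/n.$$

The initial estimator $\tilde m=\tilde b+\sum_l\tilde g_l$ is a group lasso on the complete cases. It minimizes

$$\frac1n\sum_{i=1}^n r_i\Big\{Y_i-b-\sum_l g_l(X_{il})\Big\}^2+\lambda\sum_l|g_l|_*$$

over constants $b$ and splines $g_l$ of degree $\nu$ with $J$ equal knot intervals.

We select $\hat S=\{l:|\tilde g_l|_*>\tau_n\}$, which is the exclusion rule of the smooth-threshold equations in [10] and [1]. We then refit the variables in $\hat S$ by complete-case least squares, with $\lceil\{(|\hat S|+1)n\}^{1/(2\nu)}\rceil$ knot intervals. Let $\hat\mu$ be the average of the fitted values over all $n$ cases. No step uses a model for $\pi$.

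### 2.3 Asymptotic Properties

Here $p$, $s$, $m$, $\pi$ and the design may depend on $n$.

**Theorem 4.** Suppose that (A1)–(A5) hold and that (4) holds for a fixed $k$. Let $\lambda=C_1\rho_n$ for a sufficiently large constant $C_1$.

(i) We have
$$\mathbb E_{\boldsymbol X}(\tilde m-m)^2+\sum_l|\tilde g_l-m_l|_*^2=O_p\Big(s\,n^{-2\nu/(2\nu+1)}+\frac{s\log p}{n}\Big).$$

(ii) If $\sqrt s\rho_n=o(\tau_n)$ and $\min_{l\in S_0}|m_l|_*\ge2\tau_n$, then $\mathbb P(\hat S=S_0)\to1$.

(iii) If in addition $s^2(sn)^{1/(2\nu)}\log(np)=o(n)$, then $\hat\mu-\bar Y=O_p(n^{-1/2})$. Here $\bar Y$ is the mean of all $n$ responses, including the missing ones.

The rate in (i) is the minimax rate for independent covariates with no missing data [4].

**Theorem 5.** Let the profile and $c_0$ be as in Theorem 2(ii), and suppose that (A1) and (A4) hold. Put

$$s=8\lceil\log n\rceil\le p,\qquad b_n=(n\log n)^{-(2\nu-1)/(4\nu)}.$$

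For all large $n$ there are a mechanism with $\delta_k\ge c_0a_k$ for all $k$, and a function $m$ satisfying (A3), such that

$$|S_0|=s,\qquad|\mu|\ge cb_n,\qquad\min_{l\in S_0}|m_l|_*\ge cb_n/\sqrt s.$$

Every test of this $m$ against the zero function has error probabilities summing to at least $1/2$, even if $\pi$ is known.

**Remark 2.** Take $p=s$. The growth conditions of Theorem 4 hold, and $b_n/\sqrt s$ exceeds $\sqrt s\rho_n$ by a power of $n$. Hence below the threshold no procedure attains any of the three conclusions of Theorem 4 uniformly.

## 3 Examples

**Example 1 (designs).** Independent uniform covariates satisfy (A1) and (A2). By the quantile transformation, Theorem 1 therefore covers arbitrary independent covariates.

A Markov chain with initial and transition densities in $[1/b,b]$ also satisfies both conditions. Its conditional densities lie in $[b^{-4},b^4]$ and depend only on the two neighbours. By Doeblin's condition, functions of $X_j$ and $X_l$ have correlation at most $2(1-1/b)^{|j-l|/2}$.

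Multiplying the law of $\boldsymbol X$ by a density in $[1/b,b]$ changes each $\delta_k$ by a factor of at most $b^2$, and each side of (3) by a factor of at most $b$. So Theorem 1 also holds, with another $C_0$, under the joint density bounds of [5, 6].

**Example 2 (logistic mechanism).** Suppose that changing one covariate changes $\log\pi$ by at most $\Gamma$. This is so for a logistic model with slopes bounded by $\Gamma$. Inequality (5) below gives $\delta_k\ge\delta_0(B^4e^\Gamma)^{-k}$, so Remark 1 applies. With independent uniform covariates, unit slopes and intercept $-p/2$, we have $\delta_0=1/2$ although $\delta_p\le e^{-p/2}$.

**Example 3 (deterministic selection).** For independent uniform covariates, observe $Y$ exactly when $p^{-1/2}\sum_l(X_l-\frac12)$ lies in a fixed interval of positive length. For each fixed $k$, $\delta_k$ tends to the same positive limit by the central limit theorem. Theorems 1 and 3 apply for all large $p$.

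**Example 4 (higher interactions).** Let $d\ge3$. Take $N$ Bernoulli$(1/N)$ switches $\xi_i$. For each $(d-1)$-set $T$ of switches take $N$ variables $\zeta_{T,a}$, equal to $\pm1$ with probability $1/(2N)$ each and to $0$ otherwise. All variables are independent. Put

$$f=\sum_T\Big(\prod_{i\in T}\xi_i\Big)\sum_a\zeta_{T,a},\qquad\pi=1\{f=0\}.$$

Fix $K$ and condition on $k\le K$ variables. Choose $j\le C(k+1)^{2/d}$ with $\binom j{d-1}\ge(k+1)^{2-2/d}$. As $N\to\infty$, exactly $j$ free switches are on with probability tending to $e^{-1}/j!$.

Given those switches, $f$ is an integer of size at most $k$ plus, in the limit, the difference of two independent Poisson$(V/2)$ variables. Here $\binom j{d-1}\le V\le(j+k)^{d-1}$. By Stirling's formula, $f$ vanishes with probability at least $cV^{-1}e^{-Ck^2/V}$. Hence, for large $N$,

$$\delta_k\ge\exp\{-C(k+1)^{2/d}\log(k+2)\},\qquad k\le K,$$

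with $C$ depending only on $d$. This decay is slower than geometric, yet $\mathbb E[\pi f^2]=0<\mathbb Ef^2$.

## 4 Concluding Remark

For additive models with weakly dependent covariates, positivity can be replaced by overlap of a bounded order, and the critical decay is $C^k/k!$. The constants are far from optimal. Condition (A1) excludes correlated Gaussian copulas. Theorem 3 requires independence and gives no useful bound on $k$. The exact threshold for $d\ge2$ remains open, and Example 4 shows that it differs from the additive one when $d\ge3$.

## Appendix

The letters $c$ and $C$ denote positive constants whose values may change. We write $\|\cdot\|$ for the $L^2(\mathbb P)$ norm and use the following conditions, where $B\ge1$.

**(A1)** $\boldsymbol X$ has a positive density on $[0,1]^p$. The conditional density $q_l(x_l\mid\boldsymbol x_{-l})$ of each covariate given the others lies in $[1/B,B]$.

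**(A2)** For all square-integrable $g_l$, $\operatorname{Var}\sum_lg_l(X_l)\le B\sum_l\operatorname{Var}g_l(X_l)$. Moreover, let $c_{jl}$ be the supremum of the change in $q_j$ caused by changing $x_l$ alone, with $c_{jj}=0$. The matrix $(c_{jl})$ has operator norm at most $B$.

**(A3)** At most $s$ components are nonzero. For a fixed integer $\nu\ge1$, each has a weak derivative with $\int_0^1(m_l^{(\nu)})^2\le B$.

**(A4)** $\varepsilon\sim N(0,\sigma^2)$ is independent of $\boldsymbol X$, with $\sigma>0$ fixed.

**(A5)** $s^2J\log(np)=o(n)$.

Under (A1), the density of $X_l$ given any subset of the other covariates is an average of $q_l$, so it lies in $[1/B,B]$. The chain rule gives two consequences. For a nonnegative function $V$ of $\boldsymbol X_{S^c}$,

$$B^{-2|S|}\,\mathbb EV\le\mathbb E[V\mid\boldsymbol X_S]\le B^{2|S|}\,\mathbb EV. \tag{5}$$

For events $E_l$ determined by $X_l$, a union bound over $k$-sets gives

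$$\mathbb P(\text{at least $k$ of the }E_l,\ l\notin S,\text{ occur}\mid\boldsymbol X_S)\le\Big(B^2\sum_l\mathbb P(E_l)\Big)^k\Big/k!. \tag{6}$$

The first lemma is a Kolmogorov–Rogozin inequality for dependent covariates. Its proof follows the concentration inequality approach to Stein's method [11]; see [12] for related bounds in Ising models.

**Lemma 1.** Assume (A1) and (A2). Let $f=b+\sum_lf_l(X_l)$, where each $f_l(X_l)$ has median zero. Put $v(t)=\sum_l\mathbb E\min(f_l^2/t^2,1)$. Then $\mathbb P(|f|\le t)\le17B^3/\sqrt{v(t)}$.

*Proof.* Scale so that $t=1$. Let $g_l$ be $f_l$ clipped to $[-1,1]$, so that $v=v(1)=\sum_l\|g_l\|^2$. Let $\Pi_l=I-\mathbb E[\,\cdot\mid\boldsymbol X_{-l}]$, which is an orthogonal projection, and put $Z_l=\Pi_lg_l$.

For $j\ne l$ we have $\Pi_lZ_j=-\Pi_l\mathbb E[g_j\mid\boldsymbol X_{-j}]$. This is bounded in absolute value by $c_{jl}\int|g_j|\le Bc_{jl}\|g_j\|$. Since $\mathbb EZ_jZ_l=\mathbb E[(\Pi_lZ_j)Z_l]$, condition (A2) gives

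$$\Big\|\sum_lZ_l\Big\|^2\le(1+B^2)v.$$

Let $\psi$ be clipping to $[-3,3]$. Obtain $\boldsymbol X'$ by resampling $X_l$ from its conditional law. By exchangeability,

$$\mathbb E[Z_l\psi(f)]=\tfrac12\mathbb E\big[\{g_l(X_l)-g_l(X_l')\}\{\psi(f(\boldsymbol X))-\psi(f(\boldsymbol X'))\}\big].$$

The integrand is nonnegative. When $|f(\boldsymbol X)|\le1$ it is at least $\{g_l(X_l)-g_l(X_l')\}^2$. Given $\boldsymbol X$, this square has mean at least $B^{-2}\operatorname{Var}g_l$, and $\operatorname{Var}g_l\ge\|g_l\|^2/2$ because $g_l$ has median zero. Summing over $l$ gives

$$v\,\mathbb P(|f|\le1)/(4B^2)\le3\sqrt{(1+B^2)v}.\qquad\square$$

The next lemma is the main step. Conditioning lets us prescribe $k-1$ nonzero terms, while chance rarely supplies more than $k-1$ others. We make the prescribed terms as extreme as the others are likely to be, once in each direction. One more covariate then decides the sign of the sum.

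**Lemma 2.** Assume (A1). Let $H=b+\sum_lh_l(X_l)$, where each $h_l(X_l)\in L^2$ has median zero and $\sum_l\mathbb P(h_l\ne0)\le\Lambda$, with $\Lambda>0$. If $k\ge1$ and $k!\,\delta_k\ge4(B^2\Lambda)^k$, then

$$\sum_l\mathbb Eh_l^2\le\frac{4(k+\Lambda)}{c_1}\,\mathbb E[\pi H^2],\qquad c_1=\frac{\delta_k^2}{4^{k+1}B^{2k+2}}.$$

*Proof.* Write $\delta=\delta_k$, $\theta=\delta/(4B^{2k})$ and $N=\#\{l:h_l\ne0\}$. Fix $j$. Let $\mathcal T$ consist of all sets of at most $k-1$ indices other than $j$, including the empty set. Put

$$U_\pm=\max_{T\in\mathcal T}\sum_{l\in T}(\pm h_l).$$

Choose numbers $u_\pm$ with $\mathbb P(U_\pm\ge u_\pm)\ge\theta\ge\mathbb P(U_\pm>u_\pm)$, and set $z_j=b+u_+-u_-$. We claim that

$$\mathbb P(G_j\mid X_j)\ge c_1\ \text{ a.s.},\qquad G_j=\{r=1,\ N<2k,\ |H|\ge|h_j+z_j|\}. \tag{7}$$

Replacing $H$ by $-H$ interchanges $u_+$ and $u_-$ and changes the sign of $h_j+z_j$. It therefore suffices to treat values of $X_j$ with $h_j+z_j\ge0$.

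For $T\in\mathcal T$, let $F_T$ be the event that $h_l\ne0$ for all $l\in T$ and $\sum_{l\in T}h_l\ge u_+$. The union of these events is $\{U_+\ge u_+\}$. Condition on $\boldsymbol X_S$, where $S=T\cup\{j\}$. Then:

- $r=1$ with probability at least $\delta$.
- By (6), at least $k$ terms outside $S$ are nonzero with probability at most $\delta/4$.
- By (5), some set of at most $k-1$ terms outside $S$ has sum below $-u_-$ with probability at most $B^{2k}\theta=\delta/4$.

So with conditional probability at least $\delta/2$, we have $r=1$, $N<2k$ and $\sum_{l\notin S}h_l\ge-u_-$. On $F_T$ this gives $H\ge h_j+z_j\ge0$. Hence

$$\mathbb P(G_j\cap F_T\mid X_j)\ge(\delta/2)\,\mathbb P(F_T\mid X_j).$$

On $G_j$ at most $2^{2k-1}$ of the events $F_T$ occur. Summing over $T$ and using (5),

$$2^{2k-1}\,\mathbb P(G_j\mid X_j)\ge(\delta/2)\,\mathbb P(U_+\ge u_+\mid X_j)\ge\delta\theta/(2B^2).$$

This proves (7). It follows that

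$$c_1\sum_j\mathbb E[(h_j+z_j)^2;\,h_j\ne0]\le\mathbb E[rH^2N;\,N<2k]\le2k\,\mathbb E[\pi H^2].$$

Since $h_j$ has median zero, (7) also gives

$$c_1z_j^2/2\le c_1\mathbb E(h_j+z_j)^2\le\mathbb E[\pi H^2].$$

Finally, use $h_j^2\le2\{(h_j+z_j)^2+z_j^2\}1\{h_j\ne0\}$ and sum over $j$. $\square$

**Proof of Theorem 1.** Shift each $f_l$ to have median zero. Put $\mathcal E=\mathbb E[\pi f^2]$ and $\Lambda=(34B^3/\delta_0)^2$. For large $C_0$, (4) implies $k!\,\delta_k\ge4(B^2\Lambda)^k$. Since $k!\,\delta_k\le k^k$, we also have $1/\delta_0\le\Lambda\le k$.

The function $v$ of Lemma 1 is continuous and nonincreasing, and it tends to zero. Let $t=\inf\{u>0:v(u)\le\Lambda\}$. If $t>0$, then $v(t)=\Lambda$, so $\mathbb P(|f|\le t)\le\delta_0/2$ and $t^2\le2\mathcal E/\delta_0$. If $t=0$, then $\sum_l\mathbb P(f_l\ne0)\le\Lambda$. In both cases the functions $h_l=f_l1\{|f_l|>t\}$ have median zero and satisfy

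$$\sum_l\mathbb P(h_l\ne0)\le\Lambda,\qquad\sum_l\|f_l-h_l\|^2\le\Lambda t^2\le2k^2\mathcal E.$$

Write $f=H+R$, where $R$ is the centred version of $\sum_l(f_l-h_l)$ and $H$ is a constant plus $\sum_lh_l$. By (A2), $\|R\|^2\le2Bk^2\mathcal E$. Hence $\mathbb E[\pi H^2]\le(2+4Bk^2)\mathcal E$, and Lemma 2 yields

$$\sum_l\operatorname{Var}f_l\le\sum_l\|h_l\|^2+\sum_l\|f_l-h_l\|^2\le C^k\delta_k^{-2}\mathcal E.$$

For the mean, $\delta_0(\mathbb Ef)^2\le2\mathcal E+2\operatorname{Var}f$, and (A2) bounds $\operatorname{Var}f$. Enlarging $C_0$ gives (3). The bound $c\ge(k!)^{-2}$ follows from $\delta_k\ge C_0^k/k!$. $\square$

**Proof of Theorem 2.** In case (i), some $k$ satisfies $k!\,c_0a_k\ge\{C_0/(c_0a_0)^2\}^k$, and Theorem 1 applies.

In case (ii), choose $A\ge1$ with $a_k\le A^k/k!$ for all $k$, and put $L=8AB$. Let $s=8j$ with $4BL\le s\le p$, and let $0\le w\le L/s$. Take $\varphi:[0,1]\to[0,1]$ equal to $1$ on $[0,L/s]$ and to $0$ on $(L/s+w,1]$. Define

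$$F=\sum_{l\le s/2}\varphi(X_l)-\sum_{s/2<l\le s}\varphi(X_l)-z,$$

where $z\in\{0,1\}$ is chosen so that $|\mathbb EF|\ge1/2$. Set $\pi=1$ if $F=0$, or if some $X_l$ with $l\le s$ lies in the transition interval $(L/s,L/s+w]$. Set $\pi=a_j$ otherwise.

For $k\ge j$ we have $\delta_k\ge a_j\ge a_k$. Now condition on at most $k<j$ covariates. If one with index at most $s$ lies in the transition interval, then $\pi=1$. Otherwise their terms and $-z$ sum to an integer of absolute value $i\le k+1\le j$.

In the latter case $F=0$ if exactly $i$ free covariates in the appropriate half lie in $[0,L/s]$, and all other free covariates among the first $s$ exceed $2L/s$. That half has at least $3j$ free covariates. By (A1), this event has conditional probability at least

$$\binom{3j}{i}\Big(\frac L{Bs}\Big)^i\Big(1-\frac{2BL}s\Big)^s\ge e^{-4BL}\frac{(2A)^i}{i!}.$$

The sequence $(2A)^i/i!$ is log-concave. Its minimum over $i\le k+1$ is therefore

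$$\min\{1,(2A)^{k+1}/(k+1)!\}\ge a_k.$$

Thus $\delta_k\ge c_0a_k$ for all $k$, with $c_0=e^{-4BL}$.

Let $N$ count the indices $l\le s$ with $X_l\le2L/s$. Then $|F|\le1+N$, and (A1) gives $\mathbb E[(1+N)^2\mid X_l]\le C$. Also $\operatorname{Var}\varphi(X_l)\ge\mathbb P(\varphi=1)\mathbb P(\varphi=0)$. Consequently

$$\mathbb E[\pi F^2]\le C(sw+a_j),\qquad\operatorname{Var}\varphi(X_l)\ge1/s. \tag{8}$$

Take $w=0$ and $j=\lfloor p/8\rfloor$. Then $CA^j/j!\le p^{-p/10}$ for large $p$. $\square$

**Tools for Theorem 3.** We may assume that each covariate takes finitely many values. Indeed, conditioning $f$ and $\pi$ on a product of finite partitions preserves the order of $f$ and the bound on $\delta_k$. Both $\mathbb E[\pi f^2]$ and $\mathbb Ef^2$ converge as the partitions are refined.

Write $u=\sum_Su_S$ for the Hoeffding decomposition, and $u^{\le D}=\sum_{|S|\le D}u_S$. We use two published results.

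**(H)** Global hypercontractivity [13], in the form of [14, Theorem 1.2]: on a finite product space,
$$\mathbb E(u^{\le D})^4\le C_D\,\mathbb Eu^2\,\max_{|T|\le D}\|\mathbb E[u^2\mid\boldsymbol X_T]\|_\infty.$$

**(LO)** The polynomial Littlewood–Offord inequality [15, Theorem 1.6]: let $P$ be a multilinear polynomial of degree $d$ in a uniform point of $\{0,1\}^n$. Suppose it has $N$ monomials of degree $d$ in disjoint variables, with coefficients at least $\beta$ in absolute value. Then $\mathbb P(|P|\le2^{-d-1}\beta)\le\kappa_d(N)$, where $\kappa_d(N)\to0$ as $N\to\infty$.

We also need two elementary bounds. Since $\mathbb E[u\mid\boldsymbol X_T]=\sum_{S\subset T}u_S$, its square is at most $2^D\sum_Su_S^2$ when $|T|\le D$. Hence, for $0\le u\le1$,

$$\mathbb P\Big(\max_{|T|\le D}\mathbb E[u\mid\boldsymbol X_T]\ge c\Big)\le2^Dc^{-2}\,\mathbb Eu. \tag{9}$$

Conditional orthogonality and the Cauchy–Schwarz inequality similarly give $\mathbb E[f^2\mid\boldsymbol X_T]\le2^D\sum_W\sum_{S\subset W}\mathbb E[f_W^2\mid\boldsymbol X_S]$. So if $f$ has order at most $d$, then

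$$f^*:=\max_{|T|\le D}\mathbb E[f^2\mid\boldsymbol X_T]^{1/2}\quad\text{satisfies}\quad\|f^*\|^2\le2^{D+d}\|f\|^2. \tag{10}$$

**Lemma 3.** For each $d\ge1$ there are $\epsilon,\eta\in(0,1/2)$ and $D$ with the following property. Put
$$\mathcal B(h,t)=\Big\{\max_{|T|\le D}\mathbb P(|h|>t\mid\boldsymbol X_T)\ge\eta\Big\}.$$
For $h$ of order at most $d$ and $t>0$,

$$\mathbb P(|h|>t)\le\mathbb P(\mathcal B(h,\epsilon t))+\tfrac{\epsilon^2}4\,\mathbb P(|h|>\epsilon t). \tag{11}$$

Moreover, if $\mathbb P(|h|>\beta)\ge\beta>0$, then $\mathbb P(\mathcal B(h,\beta'))\ge\beta'$ for some $\beta'>0$ depending only on $d$ and $\beta$.

*Proof.* Let $\boldsymbol X'$ be an independent copy of $\boldsymbol X$. Let $\boldsymbol X^\xi$ use $X_l$ when $\xi_l=1$ and $X_l'$ when $\xi_l=0$. Given $(\boldsymbol X,\boldsymbol X')$, the function $h(\boldsymbol X^\xi)$ is a polynomial in $\xi$ of degree at most $d$.

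For independent Bernoulli$(\rho)$ entries, its mean is a polynomial in $\rho$ of degree at most $d$, equal to $h(\boldsymbol X)$ at $\rho=1$. By Lagrange interpolation, this mean has absolute value at least $c_d|h(\boldsymbol X)|$ at one of the points $\rho_i=\frac14+\frac i{4d}$, $0\le i\le d$. For these $\rho_i$, Bonami's lemma [16, Chapter 9] bounds the fourth moment by $C_d$ times the squared second moment.

Choose $\rho$ uniformly among the $\rho_i$ and put $\mathsf Tu=\mathbb E[u(\boldsymbol X^\xi)\mid\boldsymbol X]$. The Paley–Zygmund inequality gives $\epsilon=\epsilon(d)$ such that

$$\mathsf T1\{|h|>\epsilon t\}\ge\epsilon\quad\text{on }\{|h|>t\}.$$

The operator $\mathsf T$ is self-adjoint and multiplies $u_S$ by a number in $[0,2^{-|S|}]$.

Let $G=\{|h|>t\}\setminus\mathcal B(h,\epsilon t)$. For $|T|\le D$, a value of $\boldsymbol X_T$ either forces $\mathcal B(h,\epsilon t)$ or gives $\{|h|>\epsilon t\}$ probability below $\eta$. Thus $\mathbb P(G\mid\boldsymbol X_T)\le\eta$. By Hölder's inequality and (H),

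$$\|1_G^{\le D}\|^2=\mathbb E[1_G\,1_G^{\le D}]\le(C_D\eta)^{1/4}\mathbb P(G).$$

Therefore

$$\epsilon^2\mathbb P(G)^2\le\|\mathsf T1_G\|^2\,\mathbb P(|h|>\epsilon t)\le\{(C_D\eta)^{1/4}+4^{-D}\}\,\mathbb P(G)\,\mathbb P(|h|>\epsilon t).$$

Choose $D$ and then $\eta$ so that the expression in braces is at most $\epsilon^4/4$. This proves (11). Iterating it $N$ times gives $\mathbb P(|h|>\beta)\le2\mathbb P(\mathcal B(h,\epsilon^N\beta))+2^{-N}$. Taking $2^{-N}\le\beta/2$ proves the last assertion. $\square$

**Lemma 4.** For $d\ge0$ and $\delta,\tau\in(0,1)$ there are $k$ and $c>0$ with the following property. If $\delta_k\ge\delta$, $f$ has order at most $d$, $\|f\|\le1$ and $\mathbb P(|f|>\tau)\ge\tau$, then $\mathbb P(r=1,|f|>c)\ge c$.

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Constants $\beta,N,\omega,k$ are chosen below, in this order.

Put $I_l=\sum_{S\ni l}\|f_S\|^2$ and $W=\{l:I_l>\omega\}$. Then $\sum_lI_l\le d$ and $|W|\le d/\omega$. Let $g$ be the sum of the $f_S$ with $|S|=d$ and $S\cap W=\emptyset$.

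*Case 1: $\mathbb E|g|\le\beta$.* For fixed $\boldsymbol X_W$, the function $f-g$ has order at most $d-1$. Also $\|f-g\|\le1$, and $\mathbb P(|f-g|>\tau/2)\ge\tau/2$ provided $\beta\le\tau^2/4$. By Markov's inequality, with probability at least $\tau/8$ we have both

$$\mathbb P(|f-g|>\tau/2\mid\boldsymbol X_W)\ge\tau/4,\qquad\mathbb E[(f-g)^2\mid\boldsymbol X_W]\le8/\tau.$$

Apply the induction hypothesis conditionally to $(\tau/8)^{1/2}(f-g)$. This is allowed if $k$ exceeds the order required there by $d/\omega$. We obtain $\mathbb P(r=1,|f-g|>c')\ge c'$, where $c'$ depends only on $d,\delta,\tau$. Fix $\beta=\min(\tau^2,c'^2)/4$. Then $\mathbb P(|g|>c'/2)\le c'/2$, which settles this case.

*Case 2: $\mathbb E|g|>\beta$.* With $\eta$ and $D$ from Lemma 3, choose $N$ so that

$$4/(N\eta)+\kappa_d(\lceil N\eta/2\rceil)\le\delta/2.$$

Assign the indices outside $W$ independently and uniformly to $Nd$ cells, arranged in $N$ groups of $d$. Put $V_l=(X_l,X_l')$. For $\xi\in\{0,1\}^{Nd}$, let $\boldsymbol X^\xi$ use $\boldsymbol X'$ on the cells whose entry is $0$, and $\boldsymbol X$ elsewhere.

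In the polynomial $f(\boldsymbol X^\xi)$, the product of the $d$ entries of group $i$ has coefficient

$$h_i=\sum_S\Delta f_S,\qquad\Delta f_S=\sum_{T\subset S}(-1)^{|S\setminus T|}f_S(\boldsymbol X_T,\boldsymbol X'_{S\setminus T}).$$

The first sum runs over the $d$-sets with one index in each cell of group $i$. Each $\Delta f_S$ has mean zero in every $V_l$, $l\in S$. Also $\|\Delta f_S\|^2=2^d\|f_S\|^2$ and $\mathbb E[\Delta f_S\mid\boldsymbol X]=f_S$.

We first find an assignment for which no $h_i$ is small. Let $\Psi(y)=\sqrt{1+y^2}-1$, so that $0\le\Psi''\le1$. Regard $\psi_i=\mathbb E\Psi(h_i)$ as a function of the assignment. By Jensen's inequality, its average is at least

$$\Psi(d!\,(Nd)^{-d}\beta)=:2\beta_1.$$

The terms of $h_i$ containing $l$ have conditional mean zero given the other pairs. Deleting them therefore lowers $\psi_i$ by an amount in $[0,2^{d-1}I_l]$. So moving $l$ to another cell changes $\psi_i$ by at most $2^{d-1}I_l$, and the Efron–Stein inequality gives $\operatorname{Var}\psi_i\le4^dd\omega$.

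Choose $\omega$ with $N4^dd\omega<\beta_1^2$. By Chebyshev's inequality, some assignment has $\psi_i\ge\beta_1$ for all $i$. Fix it.

Now $\mathbb E|h_i|\ge\beta_1$ and $\|h_i\|^2\le2^d$. Apply the Paley–Zygmund inequality and then Lemma 3, on the pairs of group $i$. This gives $\mathbb P(\mathcal B(h_i,\beta_2))\ge\beta_2$ for some $\beta_2=\beta_2(d,\delta,\tau)>0$. These $N$ events are independent. On their intersection there is a set $T$, with $|T|\le ND$, such that

$$\mathbb P(|h_i|>\beta_2\mid V_T)\ge\eta\quad\text{for all }i.$$

Given $V_T$, the $h_i$ are independent. At least $N\eta/2$ of them exceed $\beta_2$ in absolute value, except with probability $4/(N\eta)$. For uniform $\xi$ and $\beta_3=2^{-d-1}\beta_2$, (LO) then gives

$$\mathbb P(|f(\boldsymbol X^\xi)|\le\beta_3\mid V_T)\le\delta/2.$$

On the other hand, $\mathbb E[\pi(\boldsymbol X^\xi)\mid V_T]\ge\delta$ if $k\ge ND$. Hence the function

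$$u(V)=\mathbb E_\xi\big[\pi(\boldsymbol X^\xi)1\{|f(\boldsymbol X^\xi)|>\beta_3\}\big]$$

satisfies $\mathbb E[u\mid V_T]\ge\delta/2$. Applying (9) to the pairs,

$$\mathbb P(r=1,|f|>\beta_3)=\mathbb Eu\ge2^{-ND}(\delta/2)^2\beta_2^N.\qquad\square$$

**Proof of Theorem 3.** Take $\epsilon,\eta,D$ from Lemma 3 and put $M^2=2^{D+d+2}$. Let $k'$ and $c$ be given by Lemma 4 for $\tau=\min(\eta,\epsilon/M)$, and set $k=k'+D$.

On $\mathcal B(f,\epsilon t)\cap\{f^*\le Mt\}$ there is a set $T$, with $|T|\le D$, such that Lemma 4 applies to $f/(Mt)$ given $\boldsymbol X_T$. It yields $\mathbb E[\pi1\{|f|>ct\}\mid\boldsymbol X_T]\ge c$. By (9) and (11),

$$\mathbb P(|f|>t)\le\tfrac{\epsilon^2}4\mathbb P(|f|>\epsilon t)+\mathbb P(f^*>Mt)+2^Dc^{-2}\,\mathbb P(r=1,|f|>ct).$$

Integrate against $2t\,dt$ and use (10). This gives $\|f\|^2\le\frac12\|f\|^2+2^Dc^{-4}\mathbb E[\pi f^2]$. $\square$

**Proof of Theorem 4.** Given Theorem 1, we follow the usual group lasso argument. Write $\langle f,g\rangle_n=n^{-1}\sum_ir_if_ig_i$, with norm $\|\cdot\|_n$. Let $\mathbb P_n$ denote the average over all cases.

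Let $\boldsymbol b_l$ be an $L^2(\mathbb P)$-orthonormal basis of the centred splines in $X_l$, and put $\boldsymbol b_0=1$. By (A1) and standard spline bounds [17], $|\boldsymbol b_l|^2\le CJ$, and there are centred splines $m_l^*$ with $\|m_l-m_l^*\|\le CJ^{-\nu}$. Take $m_l^*=0$ for $l\notin S_0$. Put $m^*=\mu+\sum_lm_l^*$ and $e=m-m^*$. By (A2), $\|e\|^2\le CsJ^{-2\nu}$.

Apply the matrix Bernstein inequality [18] and a union bound to the blocks $\mathbb P_n[r\boldsymbol b_j\boldsymbol b_l^{\mathsf T}]$. In operator norm they are uniformly within $O_p(\sqrt{J\log(np)/n})=o_p(1/s)$ of their means. By Theorem 1, uniformly over $g=\sum_{l\ge0}g_l$ with $g_l$ in the span of $\boldsymbol b_l$,

$$\|g\|_n^2\ge c\sum_l\|g_l\|^2-o_p(1/s)\Big(\sum_l\|g_l\|\Big)^2. \tag{12}$$

Given the covariates and indicators, $\mathbb P_n[r\varepsilon\boldsymbol b_l]$ is centred Gaussian. Hence $\max_l|\mathbb P_n[r\varepsilon\boldsymbol b_l]|\le C\rho_n$ with probability tending to one.

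Decompose $\Delta=\tilde m-m^*=\sum_{l\ge0}\Delta_l$ as above, and set $|\Delta_0|_*=|\Delta_0|$. By (A1), $|\Delta_l|_*\asymp\|\Delta_l\|$. Put $T=\sum_l|\Delta_l|_*$ and $Q^2=\sum_l|\Delta_l|_*^2$. For large $C_1$, comparing the criterion at $\tilde m$ and at $m^*$ gives

$$\tfrac12\|\Delta\|_n^2+\tfrac\lambda2T\le2\|e\|_n^2+2\lambda\sqrt{s+1}\,Q.$$

Since $\|e\|_n^2=O_p(s\lambda^2)$, we obtain $T\le O_p(s\lambda)+4\sqrt{s+1}\,Q$. Then (12) gives

$$\{c-o_p(1)\}Q^2\le O_p(s\lambda^2)+4\lambda\sqrt{s+1}\,Q.$$

Thus $Q^2=O_p(s\lambda^2)$. With (A2) and the approximation bound, this proves (i). Part (ii) follows because $\max_l|\tilde g_l-m_l|_*=o_p(\tau_n)$.

For (iii) it suffices to analyse the refit on $S_0$. Redefine $J$, $m^*$ and $e$ using its knots, so that $\|e\|^2\le C/n$. The growth condition ensures that (12) still holds. Hence $\|g\|_n^2\ge c\sum_l\|g_l\|^2$ on the refitting space, with probability tending to one.

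We also have $\mathbb E\sum_{l\in S_0\cup\{0\}}|\mathbb P_n\boldsymbol b_l|^2\le1+CsJ/n$. So on this space $\mathbb P_ng=\langle\hat w,g\rangle_n$ for a spline $\hat w$ with $\|\hat w\|_n=O_p(1)$. This $\hat w$ depends only on the covariates and indicators. The normal equations give $\hat\mu=\langle\hat w,Y\rangle_n$, and so

$$\hat\mu-\bar Y=\langle\hat w,e+\varepsilon\rangle_n-\mathbb P_n(e+\varepsilon)=O_p(n^{-1/2}).\qquad\square$$

**Proof of Theorem 5.** Use the construction in the proof of Theorem 2, with $j=\lceil\log n\rceil$ and $w=(ns)^{-1/(2\nu)}$. Take $\varphi$ smooth with $\int(\varphi^{(\nu)})^2\le Cw^{1-2\nu}$, and put $m=\gamma w^{\nu-1/2}F$ for a small constant $\gamma>0$.

Condition (A3) holds. Since $w^{\nu-1/2}\asymp b_n$, the bounds on $\mu$ and $|m_l|_*$ follow from $|\mathbb EF|\ge1/2$ and (8). The Kullback–Leibler divergence between the laws of the observed data under $m$ and under zero is

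$$\frac{n\,\mathbb E[\pi m^2]}{2\sigma^2}\le C\gamma^2\big(nsw^{2\nu}+nA^j/j!\big)\le\frac12$$

for small $\gamma$ and large $n$. By Pinsker's inequality, their total variation distance is at most $1/2$. $\square$
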